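# Preference Elicitation with Fewer Than Two Extra Queries per Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking of $m$ alternatives drawn from a known prior with entropy $H$ can be elicited with $H+2(m-1)$ pairwise comparisons in expectation. The coefficient 2 goes back to Fredman (1976), and it underlies the guarantees of Peters and Procaccia (2021) for standard preference models. We show that $H+\frac85(m-1)$ comparisons suffice for every prior. We also show that the coefficient cannot be lowered to 1. For priors of low entropy we obtain a tight answer: over all priors with entropy at most $H$, where $\log m\ll H\le m/2$, the largest expected cost is $m-1+\Theta\big(\sqrt{mH/\log(m/H)}\big)$. Our results improve the known bounds for Mallows models, their mixtures, and Plackett–Luce models.

## 1 Introduction

A system that learns a user's ranking through pairwise comparisons can save questions if it has a prior $\mathcal D$ over rankings. Two obstacles limit the savings. The system needs $H(\mathcal D)$ queries on average, where $H$ is Shannon entropy. It also needs $m-1$ queries, because it must compare every two alternatives that are adjacent in the ranking.

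Peters and Procaccia (2021) base their elicitation schemes on a theorem of Moran and Yehudayoff (2016), according to which $H(\mathcal D)+2(m-1)$ queries suffice. The algorithm inserts alternatives one at a time, and pays up to two queries beyond the entropy for each. For a single insertion this is unavoidable, since even a nearly certain position must be confirmed from both sides. This leads to our question:

> *How many queries per alternative, beyond the entropy of the prior, does it take to elicit an entire ranking?*

The answer matters most when the prior is informative. For a Mallows model with dispersion $1/2$, the additive term is half of the known guarantee of about $4m$ queries. For a prior with entropy $o(m)$, it is almost the whole guarantee.

**Our Approach and Results** Our main result (Theorem 8) is that every prior can be elicited with at most
$$H(\mathcal D)+\tfrac85(m-1)$$
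queries in expectation. A randomized version spends at most $\log(1/\mathcal D(\sigma))+\frac85(m-1)$ expected queries on each individual ranking $\sigma$.

Our scheme is allowed to abandon an insertion midway. If the position of some alternative is uncertain, we show that it can be pursued at an overhead of $6/5$ per completed insertion. If all positions are fairly certain, we try to insert up to five alternatives into the same gap, where they share their confirmations. If that is also too expensive, we show that some insertion is likely to compare alternatives that are adjacent in the final ranking. There are only $m-1$ such pairs, and we can afford another $2/5$ for each.

One might expect the true bound to be $H(\mathcal D)+m-1$, the sum of the two obstacles. It is not: some priors require $H(\mathcal D)+1.001m$ queries (Corollary 13). The construction also gives the lower half of the tight low-entropy bound in the abstract (Theorem 12). In particular, priors with entropy $o(m)$ need only $(1+o(1))m$ queries, which halves the previous guarantee. Finally, we apply our results to specific models, and confirm a conjecture of Peters and Procaccia on Plackett–Luce entropy.

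**Related Work** Fredman (1976) sorts any set $\Gamma$ of rankings with $\log|\Gamma|+2m$ comparisons, and Moran and Yehudayoff (2016) extend his method to distributions. To our knowledge, the coefficient 2 has not previously been improved for arbitrary priors. More is known in special cases. Ford and Johnson (1959) and Sergeev (2020) save comparisons by coordinating several insertions, and the latter sorts with $\log m!+o(m)$ comparisons. Kahn and Saks (1984) come within a constant factor of the information bound for linear extensions of a given partial order.

We borrow several ideas. Section 3 builds on the analysis of weight-balanced search (Horibe 1977). Giving credit for the two extreme positions follows Yeung (1991). Switching between a balanced query and a test of a likely position follows Dagan et al. (2017), who have equality queries available. Checking a guess in greedy order, and the logarithmic saving this yields in Section 5, come from exact learning (Moshkov 1983; Hegedűs 1995).

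## 2 Distribution-Aware Insertion by Trials

Let $A$ be a set of $m\ge2$ alternatives, and let $\sigma$ be a ranking of $A$ drawn from $\mathcal D$. A *scheme* is a tree of comparison queries that correctly determines every ranking. Write $\mathrm{opt}(\mathcal D)$ for the least expected number of queries of a scheme. Randomization does not lower this value.

Only finitely many schemes never repeat a query, so $\mathrm{opt}(\mathcal D)$ is continuous in $\mathcal D$, as is $H(\mathcal D)$. We may therefore assume full support when proving upper bounds. Likewise, our lower bounds carry over to priors with full support, up to an arbitrarily small error.

Logarithms are base 2, and $h$ is the binary entropy function. We use its concavity and symmetry, the inequality $h(t)\ge2\min(t,1-t)$, and the following values, all rounded down.

| $t$ | $1/7$ | $0.18$ | $1/4$ | $2/7$ | $0.29$ | $0.3$ | $0.35$ | $0.38$ |
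|---|---|---|---|---|---|---|---|---|
| $h(t)$ | .5916 | .6800 | .8112 | .8631 | .8687 | .8812 | .9340 | .9580 |

Our starting point is the following.

**Theorem 1** (Gilbert and Moore 1959; Moran and Yehudayoff 2016)**.** *An alternative whose position in a sorted list has distribution $\mu$ can be inserted with at most $H(\mu)+2$ queries in expectation. Consequently, $\mathrm{opt}(\mathcal D)\le H(\mathcal D)+2(m-1)$.*

We maintain a nonempty *chain* $C\subseteq A$ whose order is implied by the answers so far. It defines $|C|+1$ *gaps*, and every alternative outside $C$ lies in one of them. A *state* consists of the chain and all answers so far. In a given state, probabilities are conditioned on these answers.

A *link* is a pair of alternatives that are adjacent in $\sigma$. Let $\lambda(C)$ be the number of links contained in $C$. This is a random variable, and the scheme need not know its value.

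A *trial* is a finite tree of queries. At each leaf it extends $C$ to a chain $C'\supseteq C$, possibly with $C'=C$. We define
$$\begin{aligned}
\text{gain}&=H(\text{leaf reached})-\mathbb E[\text{number of queries}]+\tfrac65\,\mathbb E\big[|C'|-|C|\big],\\
\text{bonus}&=\tfrac25\,\mathbb E\big[\lambda(C')-\lambda(C)\big].
\end{aligned}$$
The bonus is nonnegative. A trial is *good* if it asks at least one query and $\text{gain}+\text{bonus}\ge0$.

> **Algorithm 1** Insertion by Trials
>
> 1. Let $C$ consist of one alternative.
> 2. While $C\ne A$, run a good trial for the current state and update $C$.
> 3. Return the order of $C$.

**Lemma 2.** *If every state with $C\ne A$ has a good trial, then Algorithm 1 asks at most $H(\mathcal D)+\frac85(m-1)$ queries in expectation.*

*Proof.* If a good trial has several possible outcomes, each outcome rules out some ranking. If it has only one, then it must extend the chain, since otherwise its gain is negative and its bonus is zero. Hence the number of trials is bounded.

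Sum the inequality $\text{gain}+\text{bonus}\ge0$ over the trials of a run and take expectations. The complete sequence of answers and $\sigma$ determine each other, so by the chain rule the entropy terms add up to $H(\mathcal D)$. In every run, both $|C|$ and $\lambda(C)$ increase by $m-1$. Thus the expected number of queries is at most $H(\mathcal D)+(\frac65+\frac25)(m-1)$. □

The next two sections construct good trials. They use the concave functions
$$p_j(t)=h(t)-1+\frac{jt}{5},\qquad p=p_1 .$$

## 3 Alternatives with Uncertain Positions

Fix a state and an alternative $x\notin C$. The gaps in which $x$ may lie form an interval, and they have positive probabilities, which we call *masses*. Comparing $x$ with a member of $C$ *cuts* the interval in two. In this section, trials only make such cuts. They insert $x$ if one gap remains, and they may stop at any time.

For an interval $I$ of mass $M$, let $V(I)$ be $M$ times the largest gain of such a trial, conditional on $x\in I$. Stopping at once shows that $V(I)\ge0$. If $I$ is a single gap, then $V(I)=\frac65M$. If a cut splits $I$ into $I'$ and $I''$, where $I'$ has mass $M'$, the chain rule gives
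$$V(I)\ge M\big(h(M'/M)-1\big)+V(I')+V(I'').$$

The first and last gaps of $I$ are its *ends*. An end is valuable because a single query isolates it.

**Lemma 3.** *Suppose $I$ has mass $M$ and an end of mass $s$. If $s\ge M/4$, then $V(I)\ge\min(2s,M)/5$. In all cases, $V(I)\ge s/5-M/20$.*

*Proof.* Normalize so that $M=1$. Isolating the end gives $V(I)\ge p(s)+s$. This concave function exceeds $0.11$ at $s=1/4$, equals $0.6$ at $s=1/2$, and equals $0.2$ at $s=1$. The first claim follows. The second follows from the first if $s\ge1/4$, and from $V(I)\ge0$ otherwise. □

Call an interval *spread* if none of its gaps carries more than a $0.7$ fraction of its mass. A spread interval has at least two gaps.

**Lemma 4.** *If $I$ is spread and its ends have masses $s_1,s_2$, then $V(I)\ge(s_1+s_2)/5$.*

*Proof.* We use induction on the number of gaps. Normalize the mass of $I$ to 1, and put $\Delta=V(I)-(s_1+s_2)/5$. If an end has mass at least $1/4$, we are done by applying Lemma 3 to the heavier end. This covers the base case. Assume from now on that $s_1,s_2<1/4$.

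Consider a gap of mass $q$ that is not an end, and let $a\le b$ be the masses of the intervals on its two sides. We can isolate it by cutting off the heavier side and then the lighter side. This takes $1+a+q$ queries in expectation, so its gain is
$$g(q,a)=H(a,q,b)-1-a+q/5\ \ge\ p(q)+a. \tag{1}$$
Here we used $H(a,q,b)=h(q)+(a+b)h\big(\frac a{a+b}\big)\ge h(q)+2a$.

If $x$ turns out to lie on one of the two sides, we continue optimally there. Each side has one end in common with $I$, so Lemma 3 gives
$$\Delta\ge g(q,a)-(1-q)/20. \tag{2}$$
If the heavier side is spread, we can apply the induction hypothesis to it instead, and obtain
$$\Delta\ge g(q,a)-a/20\ \ge\ p(q)+0.95a. \tag{3}$$

*Case 1: the heaviest gap has mass $q\ge0.35$.* We isolate this gap. We have $p(0.38)\ge0.034$ and $p(0.7)\ge0.021$, so by concavity $p(q)\ge(1-q)/20$ on $[0.38,0.7]$. In that range, (1) and (2) give $\Delta\ge0$.

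Now let $0.35\le q<0.38$. Then $p(q)\ge0$, since $p(0.35)\ge0.004$. If the heavier side is spread, (3) suffices. Otherwise $b<0.38/0.7<0.55$, so $a>0.07$, and (1) and (2) suffice.

In the remaining cases all gaps have mass below $0.35$. Hence every subinterval of mass at least $1/2$ is spread. Take a median gap, that is, one whose sides have masses $a\le b\le1/2$, and let $q$ be its mass. It is not an end, because $a\ge1/2-q>0$.

*Case 2: the median gap has mass $q\ge1/7$.* The right-hand side of (2) is concave in $(q,a)$ on the quadrilateral
$$1/7\le q\le0.35,\qquad 1/2-q\le a\le(1-q)/2,$$
so it suffices to check the vertices. At the two vertices with $q=0.35$, inequality (1) gives $g\ge0.15$. At the other two,
$$g\big(\tfrac17,\tfrac37\big)=h\big(\tfrac17\big)-\tfrac{19}{35}>0.048,\qquad g\big(\tfrac17,\tfrac5{14}\big)=\tfrac12h\big(\tfrac27\big)-\tfrac{23}{70}>0.1,$$
whereas $(1-q)/20<0.043$. Thus $\Delta\ge0$.

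*Case 3: the median gap has mass $q<1/7$.* Cut $I$ into the side $J$ of mass $b$ and the remainder $K$. Since $(1-q)/2\le b\le1/2$, the power series of $h$ gives
$$1-h(b)\le\frac1{\ln2}\sum_{i\ge1}\frac{q^{2i}}{2i(2i-1)}\le\frac{q^2}{2(1-q^2)\ln2}\le0.106\,q .$$
The interval $K$ is spread, and its ends are the median gap and one end of $I$. Let $s$ be the mass of the other end of $I$, which lies in $J$. Applying the induction hypothesis to $K$ yields
$$\Delta\ge0.094\,q+V(J)-s/5 .$$
This is nonnegative if $s\le0.47q$. By induction, it is also nonnegative if $J$ is spread.

So suppose that $s>0.47q$ and that $J$ contains a gap of mass
$$q'>0.7b\ge0.35(1-q)>0.3.$$
This gap is not an end of $I$. We isolate it instead of making the cut above. Its heavier side contains $K$ and is therefore spread. Its lighter side has mass at least $s$. Since $p(0.3)\ge-0.06$ and $p(0.35)\ge0$, concavity gives
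$$p(q')\ge-1.2(0.35-q')\ge-0.42q.$$
By (3), $\Delta\ge-0.42q+0.95\cdot0.47q>0$. □

**Lemma 5.** *If some $x\notin C$ lies in each gap with probability at most $0.71$, then there is a good trial.*

*Proof.* Let $I$ be the interval of possible gaps of $x$. If $I$ is spread, then $V(I)>0$ by Lemma 4. Otherwise some gap has mass $q\in(0.7,0.71]$. Isolating it gains at least $p(q)$, which is positive because $p(0.7)>0$ and $p(0.71)>0.01$. In both cases there is a trial with positive gain. It asks a query, since $I$ has at least two gaps. □

## 4 Alternatives with Likely Positions

We may now assume that every $x\notin C$ has a gap, its *home*, in which it lies with probability greater than $0.71$. We will insert alternatives with a common home together.

To *check* a list of statements of the form $u\succ v$, we repeatedly query the remaining statement that is most likely to be false, given that the earlier ones were true. We stop at the first false statement. Let $f_i$ be the probability that the check fails at its $i$th query. Then
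$$f_1\ge f_2\ge f_3\ge\cdots. \tag{4}$$
Indeed, $f_{i+1}$ is at most the probability that the first $i-1$ statements are true and statement $i+1$ is false. By the choice of statement $i$, this is at most $f_i$.

**Lemma 6.** *Let $1\le j\le5$, and let $Q$ be the probability that $x_1,\dots,x_j\notin C$ all lie in the gap $G$, in this order. Let $\iota$ be the expected number of other alternatives in $G$. There is a trial with at least one query such that*
$$\text{gain}\ge p_j(Q),\qquad \text{gain}+\text{bonus}\ge p_j(Q)+\tfrac25\big((j+1)Q-\iota\big).$$

*Proof.* Let $u\succ v$ be the members of $C$ that bound $G$. Check the statements in $u\succ x_1\succ\dots\succ x_j\succ v$. If all hold, insert the $j$ alternatives; otherwise insert nothing. There are $r=j+1$ statements, except that $r=j$ if $G$ is the top or bottom gap.

We claim that every nonincreasing probability vector $\nu$ of length at most 6 satisfies
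$$\sum_i i\nu_i-H(\nu)\le1.$$
The left-hand side is convex, and $\nu$ is a mixture of uniform distributions on initial segments $\{1,\dots,n\}$. So it suffices that $(n+1)/2-\log n\le1$. This is equivalent to $2^{n-1}\le n^2$, which holds for $1\le n\le6$.

By (4), we can apply the claim to $\nu_i=f_i/(1-Q)$. (If $Q=1$, the term involving $\nu$ below is absent.) We get
$$\text{gain}=h(Q)-(1-Q)\Big(\sum_i i\nu_i-H(\nu)\Big)-rQ+\tfrac65jQ\ \ge\ p_j(Q)+(j+1-r)Q .$$

If the check succeeds, each of the $r$ queried pairs is a link unless another alternative lies between its members. Each other alternative in $G$ separates at most one of the pairs. Hence $\text{bonus}\ge\frac25(rQ-\iota)$. Both claims follow, since $j+1-r\ge0$. □

Lemma 6 needs a likely order. If two alternatives with the same home have no likely order, then comparing them is informative, and we can exploit this instead.

**Lemma 7.** *Suppose $x$ and $y$ have the same home $G$. Then either there is a good trial, or one of the two orders of $x,y$ has the following property: with probability greater than $0.82$, both lie in $G$ in that order.*

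*Proof.* Let $Q_1\ge Q_2$ be the probabilities that both lie in $G$ in each of the two orders. We have $p_2(0.3)>0$ and $p_2(0.82)>0$. So if $0.3\le Q_1\le0.82$, Lemma 6 gives a good trial.

Suppose $Q_1<0.3$. Compare $x$ with $y$. Then check that the higher one is below the upper boundary of $G$, and that the lower one is above its lower boundary, omitting a boundary that does not exist. Insert both if the check succeeds. This happens with probability $Q=Q_1+Q_2>0.42$.

A successful leaf has probability below $0.3$. At an unsuccessful leaf, a specific alternative is known to be away from home, so that leaf has probability below $0.29$. The entropy of the leaf is therefore at least $\log(10/3)>1.73$.

A success takes at most 3 queries. By (4), a failure takes at most $2.5$ queries on average. Thus
$$\text{gain}\ge1.73-3Q-2.5(1-Q)+2.4Q=1.9Q-0.77>0. \qquad\square$$

We can now prove our main result.

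**Theorem 8.** *Every prior $\mathcal D$ over rankings of $m$ alternatives satisfies*
$$\mathrm{opt}(\mathcal D)\le H(\mathcal D)+\tfrac85(m-1).$$

*Proof.* By Lemma 2, it suffices to rule out a state with $C\ne A$ and no good trial. In such a state, every alternative outside $C$ has a home, by Lemma 5. Partition these alternatives into nonempty *groups* according to their homes.

Lemma 7 orients every pair within a group. Every tournament has a Hamiltonian path. By a union bound along such a path, any $j\ge2$ members of a group can be ordered so that, with probability
$$Q>1-0.18(j-1),$$
all are at home in that order. For $j=5$ we have $Q>0.28$. Since $p_5(1/4)>0$ and $p_5(1)=0$, Lemma 6 would give a good trial. Hence every group has at most four members.

Let the group with home $G$ have $j_G$ members. Order the whole group as above, and let $Q_G$ be the resulting probability. If $j_G=1$, then $Q_G>0.71$. If $2\le j_G\le4$, then $Q_G>0.46$. Since $p_{j_G}\ge p_2\ge0$ on $[0.3,0.82]$ and there is no good trial, in fact $Q_G>0.82$. In all cases $Q_G\ge1/2$.

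Let $\iota_G$ be the expected number of alternatives that lie in $G$ but have a different home. Summing over the groups,
$$\sum_G\iota_G\le\mathbb E[\text{number of alternatives away from home}]\le\sum_Gj_G(1-Q_G).$$
So some group has $\iota_G\le j_G(1-Q_G)$. Apply Lemma 6 to this group, and drop the subscripts. Using $j\ge1$ and $Q\ge1/2$, we find
$$\begin{aligned}
\text{gain}+\text{bonus}&\ge h(Q)-1+\tfrac15jQ+\tfrac25\big(Q+j(2Q-1)\big)\\
&\ge h(Q)-\tfrac75(1-Q)\ \ge\ 0 .
\end{aligned}$$
This trial is good, a contradiction. □

With randomization, the guarantee holds for each ranking separately.

**Corollary 9.** *For every $\mathcal D$ there is a randomized scheme that is always correct and, on each $\sigma$ in the support of $\mathcal D$, asks at most $\log(1/\mathcal D(\sigma))+\frac85(m-1)$ queries in expectation. In particular, the rankings in any set $\Gamma$ can each be sorted with $\log|\Gamma|+\frac85(m-1)$ expected comparisons.*

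*Proof.* Consider the finite zero-sum game in which one player picks a scheme without repeated queries and the other picks $\sigma$ in the support. The first player pays the number of queries minus $\log(1/\mathcal D(\sigma))$. For every mixed strategy $\mathcal D'$ of the second player, Gibbs' inequality gives $H(\mathcal D')\le\mathbb E_{\sigma\sim\mathcal D'}\log(1/\mathcal D(\sigma))$. So Theorem 8, applied to $\mathcal D'$, provides a response with expected payment at most $\frac85(m-1)$. Now apply the minimax theorem. □

## 5 Low-Entropy Priors

When the entropy is small, guesses are rarely wrong, and it pays to insert much larger groups.

**Lemma 10.** *For every prior $\mathcal D$ with entropy $H$ and every positive multiple $\ell$ of 4,*
$$\mathrm{opt}(\mathcal D)\le m+1+\frac{34m}{\ell}+\frac{5\ell H}{\log\ell}.$$

*Proof.* We give a randomized scheme with two phases. Here the *home* of an alternative is its most likely gap in the current state.

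*Phase 1.* Start with a chain of one alternative. Repeat the following steps for as long as one applies, making insertions by Theorem 1.

1. If an alternative is away from home with probability greater than $1/\ell$, insert it.
2. Otherwise, if some $\ell$ alternatives have the same home, insert one of these $\ell$, chosen uniformly at random.

In a step of the first type, the position has entropy at least $h(1/\ell)\ge(\log\ell)/\ell$. By the chain rule, the expected number of such steps is at most $\ell H/\log\ell$.

Call a step of the second type *balanced* if each of the two new gaps contains at least $\ell/4$ alternatives. If $z$ of the $\ell$ alternatives are at home, then at least $z-\ell/2$ choices are balanced. Since $\mathbb E z\ge\ell-1$, the step is balanced with probability at least $1/4$. Alternatives inserted in balanced steps are more than $\ell/4$ positions apart in $\sigma$, and none is among the first $\ell/4$. So there are at most $4m/\ell$ balanced steps, and at most $16m/\ell$ steps of the second type in expectation.

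Phase 1 therefore costs at most $H+2\ell H/\log\ell+32m/\ell$ queries in expectation. At its end, let $n$ be the size of the chain, and freeze the homes. They partition the other alternatives into at most $n+1$ groups, each of size below $\ell$. The number $Z$ of alternatives away from home satisfies $\mathbb EZ\le m/\ell$.

*Phase 2.* Insert the groups one after another. To insert a group $B$, orient each pair in $C\cup B$ in its currently more likely direction, breaking ties arbitrarily. In a tournament, any vertex can be inserted into a directed path. So we can extend $C$ to a directed path through $C\cup B$. Check the at most $2\ell$ edges of this path that involve $B$. If the check succeeds, add $B$ to the chain. Otherwise, recompute the orientation and try again.

Each edge is false with probability at most $1/2$, so (4) gives $f_i\le\min(1/2,1/i)$. In particular, every failure rules out a ranking, and the phase terminates. Moreover, a check that fails at query $i\le2\ell$ costs
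$$i\le\frac{2\ell}{\log(2\ell)}\log\frac1{f_i}$$
queries. The expected cost of failure in a check is thus at most $2\ell/\log\ell$ times the entropy of its outcome. By the chain rule, all failed checks together cost at most $2\ell H/\log\ell$ in expectation.

The successful check for $B$ costs at most $|B|$ plus the number of maximal runs of members of $B$ in the true order of $C\cup B$. The number of runs is at most one, plus the number of members of $B$ away from home, plus the number of members of other groups in the home of $B$. Hence all successful checks together cost at most $(m-n)+(n+1)+2Z$.

Adding the costs and using $H\le\ell H/\log\ell$ gives the claim. □

For the lower bound, we use a perturbation that is hard to locate and destroys many links.

**Lemma 11.** *Let $\ell\ge4$ be an integer with $N=\ell^2+3\ell-1\le m$. There is a prior $\mathcal D$, uniform on its support, with*
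$$H(\mathcal D)=\lfloor m/N\rfloor\log(\ell^2+\ell),\qquad \mathrm{opt}(\mathcal D)\ge m-1+\lfloor m/N\rfloor\frac{\ell-3}{4}.$$

*Proof.* For $\ell\le t\le N-\ell$, let $\sigma_t$ be the following ranking of $\{1,\dots,N\}$:
$$1,\dots,t-\ell,\quad t+1,\ t-\ell+1,\ t+2,\ t-\ell+2,\ \dots,\ t+\ell,\ t,\quad t+\ell+1,\dots,N.$$
There are $T=\ell(\ell+1)$ values of $t$. Form $\lfloor m/N\rfloor$ blocks of $N$ alternatives. Rank the blocks and the leftover alternatives in a fixed order. Within each block use $\sigma_t$, with $t$ uniform and independent across blocks. This prior has the stated entropy.

Every scheme queries all $m-1$ links, since swapping an unqueried link changes no answer. Call the queries on other pairs *wasted*. Fix a scheme, one block, and the orders of all other blocks. It suffices to show that the scheme wastes at least $(\ell-3)/4$ queries inside this block, on average over $t$.

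A pair $i<j$ is reversed in $\sigma_t$ exactly when $i\le t<j\le i+\ell$. In that case we say that the pair *detects* $t$. A pair detects at most $\ell$ values.

The links of $\sigma_t$ are the pairs $\{i,i+1\}$ with $|i-t|>\ell$, some reversed pairs with difference $\ell$, and some pairs with difference $\ell+1$. Hence, under $\sigma_t$:

- (a) a query $\{i,i+1\}$ with $|i-t|\le\ell$ is wasted;
- (b) a query with difference between 2 and $\ell$ is wasted unless it detects $t$.

Consider the queries that the scheme asks when the block is ordered $1,\dots,N$. Under $\sigma_t$ it asks the same queries, up to and including the first one that detects $t$. Such a query exists because the scheme is correct. Call $t$ *short* if this query is $\{t,t+1\}$, and *long* otherwise. Let there be $u$ short and $v$ long values.

Split the values of $t$ into $\ell$ intervals of $\ell+1$ consecutive values. By (a), the $r$th short value to be detected in an interval incurs at least $r$ wasted queries. By convexity, the total over all short values is at least $u^2/(2\ell)$.

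List the long values in order of detection. The $r$th is detected only after at least $r/\ell-1$ earlier queries have detected other long values. By (b), these queries are wasted. The total over all long values is thus at least $v^2/(2\ell)-v$.

Since $u+v=T$, the average waste is at least
$$\frac1T\Big(\frac{u^2+v^2}{2\ell}-v\Big)\ge\frac{T}{4\ell}-1=\frac{\ell-3}4. \qquad\square$$

The two lemmas match up to a constant factor.

**Theorem 12.** *There is a constant $c_0$ such that, for $c_0\log m\le H\le m/2$,*
$$\max_{\mathcal D:\,H(\mathcal D)\le H}\mathrm{opt}(\mathcal D)=m-1+\Theta\left(\sqrt{\frac{mH}{\log(m/H)}}\right).$$

*Proof.* Put $x=m/H\ge2$, so that the square root equals $m/\sqrt{x\log x}$. The upper bound is Lemma 10 with $\ell=4\lceil\sqrt{x\log x}\rceil$.

For the lower bound, take the least $\ell\ge4$ for which $N=\ell^2+3\ell-1\ge4x\log x$. Then $N=\Theta(x\log x)$, so $N\le m$ if $c_0$ is large enough. The prior of Lemma 11 has entropy at most
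$$m\frac{\log N}{N}\le m\frac{\log(4x\log x)}{4x\log x}\le\frac mx=H.$$
It requires $m-1+\Omega(m/\ell)$ queries, and $\ell=\Theta(\sqrt{x\log x})$. □

**Corollary 13.** *For all sufficiently large $m$, some prior has $\mathrm{opt}(\mathcal D)>H(\mathcal D)+1.001m$.*

*Proof.* Take $\ell=83$ in Lemma 11. Each block has $7137$ alternatives, wastes at least 20 queries, and has entropy $\log6972<12.77$. Finally, $7.23/7137>0.00101$. □

## 6 Mallows and Plackett–Luce Models

A Mallows model with dispersion $\phi\in(0,1)$ gives each ranking a probability proportional to $\phi^d$, where $d$ is its Kendall-tau distance from a reference ranking. Peters and Procaccia (2021, Theorem 3) show that its entropy is at most $\Gamma_\phi m$, where $\Gamma_\phi=h(\phi)/(1-\phi)$. This quantity increases with $\phi$.

A Plackett–Luce model draws alternatives $c_1,\dots,c_m$ without replacement, with probabilities proportional to weights $w_1,\dots,w_m$. It ranks $c_j$ above $c_i$ with probability $w_j/(w_i+w_j)$. For the weights $1,\phi,\dots,\phi^{m-1}$, Peters and Procaccia prove that the entropy is $O(m)$ when $\phi\le1/2$, and conjecture the same for every fixed $\phi<1$. The conjecture holds, with the same constant as for Mallows models.

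**Lemma 14.** *Let $\phi\in(0,1)$. A Plackett–Luce model with $w_{i+1}\le\phi w_i$ for all $i$ has entropy at most $\Gamma_\phi m$.*

*Proof.* Let $X_j$ count the indices $i<j$ with $c_j\succ c_i$. The variables $X_1,\dots,X_m$ determine the ranking, and
$$\mathbb EX_j\le\sum_{i<j}\phi^{j-i}\le\frac{\phi}{1-\phi}.$$
Gibbs' inequality against the geometric distribution $(1-\phi)\phi^t$, $t\ge0$, gives
$$H(X_j)\le\log\frac1{1-\phi}+\frac{\phi}{1-\phi}\log\frac1\phi=\Gamma_\phi .$$
The claim follows by subadditivity of entropy. □

**Theorem 15.** *Let $\phi\in(0,1)$, and let $\mathcal D$ be a mixture of $k$ models, each of which is a Mallows model with dispersion at most $\phi$ or a Plackett–Luce model whose sorted weights satisfy $w_{i+1}\le\phi w_i$. Then*
$$\mathrm{opt}(\mathcal D)\le\log k+\big(\Gamma_\phi+\tfrac85\big)m .$$
*The statement is false if $\frac85$ is replaced by $1.001$, even for Mallows mixtures.*

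*Proof.* As in Peters and Procaccia (2021, Theorem 6), revealing the component shows that $H(\mathcal D)\le\log k+\Gamma_\phi m$. Now apply Theorem 8.

For the second claim, the prior of Corollary 13 is uniform on some number $k$ of rankings, so its entropy is $\log k$. Replace each of these rankings by a Mallows model centered on it, and let $\phi\to0$. Then $\Gamma_\phi\to0$, and the claim follows from the continuity of $\mathrm{opt}$. □

## 7 Discussion

Let $c^*$ be the least constant such that $\mathrm{opt}(\mathcal D)\le H(\mathcal D)+c^*m$ for all $m$ and all priors. It was known that $1\le c^*\le2$. We have excluded both endpoints by showing that $1.001<c^*\le1.6$. The exact value remains open, and we do not expect either bound to be tight.

Our results concern expected numbers of queries. Corollary 9 improves Fredman's coefficient for randomized schemes, but we do not know whether a deterministic scheme can do so in the worst case. We also make no claim about running time. Our trials use probabilities conditioned on a partial order, and it would be useful to know for which preference models these can be approximated well enough to retain the guarantee.
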